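# Rounding error using discrete approximate random variables: a three quarters threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Statistical models predict that $N$ steps of the Euler-Maruyama scheme with unit roundoff $\varrho$ incur a rounding error $O(\varrho N^{1/2})$. We analyse round to nearest arithmetic itself, with no statistical model, when the increments come from a fixed finite symmetric table. We treat scalar autonomous equations $dX=a\,dt+b\,dW$ with smooth coefficients, up to the exit from a compact interval which avoids the origin and on which $b>0$ and $b'\neq0$, and we let $\varrho N^{1/2}\to0$.

Suppose the entries of the table are non zero integer multiples of one number. If $\varrho N^{3/4}\to0$ and $(b^2)''\neq0$, the rounding error vanishes. If $\varrho N^{3/4}\to\infty$, the computed paths converge to the solution of an equation with an explicit new drift (for coin flips we require $a/(bb')\neq0,1$). This drift differs from $a$ unless $a/(bb')$ lies in a discrete set. For geometric Brownian motion with drift $0.05$ and volatility $0.2$, driven by coin flips, the rounding error vanishes if and only if $\varrho N^{3/4}\to0$, and beyond this threshold the drift becomes $7/150$. The threshold disappears if the entries are non zero and incommensurable, or if Kahan compensated summation is used.

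**Keywords:** rounding error, floating point, approximate random variables, lookup tables, the Euler-Maruyama scheme, homogenisation, Kahan compensated summation, and multilevel Monte Carlo.

**MSC subject classification:** 65G50, 65C30, 60H35, 60F17, and 65C05.

## 1 Introduction

Two economies are common when simulating stochastic differential equations. The first is to lower the floating point precision. The second is to replace Gaussian increments by cheaper approximate random variables. Anyone using both needs to know how many mantissa bits a path of $N$ time steps requires.

The literature offers two answers. Omland [14] bounds the worst case error by $O(\varrho N)$, which calls for about $\log_2N$ bits. Arciniega and Allen [1] model the individual errors as zero mean random variables and obtain $O(\varrho N^{1/2})$, which halves the requirement. The work closest to ours is by Giles and Sheridan-Methven [8]. They extend this model to approximate random variables, and support it by a heuristic calculation in which the random increment averages out the leading rounding error. Haas and Giles [10] use a related model to choose bit widths in nested multilevel Monte Carlo. Rounding to nearest is known to be biased when the updates are comparable to the spacing of the representable numbers, or smaller [2, 5, 12]. However, when $\varrho N^{1/2}$ is small a typical Euler-Maruyama update spans many spacings.

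The calculation in [8] assumes that the increments have a density, and the cheapest approximate random variables have none. Examples are the coin flips of the weak Euler-Maruyama scheme [13] and the lookup tables of [7, 9, 10].

Our contribution is to determine what rounding to nearest does with such variables, for scalar equations satisfying the non degeneracy conditions of section 2. The answer depends on the arithmetic of the table. When the entries are non zero and commensurable, the critical mantissa length is $\frac34\log_2N$. With a longer mantissa the rounding error vanishes. With a shorter one the scheme converges to an equation with a different drift, which we give in closed form, even though the statistical models predict a vanishing error. This does not contradict [8] under its own hypotheses, but shows that its density hypothesis is essential. Our results are limit theorems, and we do not prove rates of convergence.

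The mechanism can be described informally. When $\varrho N$ is large, the drift over one step is smaller than the spacing of the representable numbers. It changes the rounded result only near isolated positions, which we call switching points, where it delivers kicks of one spacing. These add up to the correct drift if the path is spread evenly on the scale of one step. A commensurable table keeps the path near a lattice, and the kicks shift that lattice, so their frequency depends on their own past. The path visits a switching point about $\varrho N$ times before reaching the next. The feedback therefore matters once $\varrho\cdot\varrho N$ exceeds the step size $N^{-1/2}$.

Our tools are a discrete Tanaka formula, the Choquet-Deny theorem [4], and oscillating test functions as used in homogenisation [15]. The average in (4) below, and the use of conjugate functions to find it, parallel the rotation rate of obliquely reflected Brownian motion studied by Burdzy, Chen, Marshall, and Ramanan [3].

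Section 2 describes the setting and the results, and section 3 proves the two main theorems. Section 4 draws a consequence for multilevel Monte Carlo, and section 5 concludes.

## 2 Numerical solutions in finite precision

We consider $dX_t=a(X_t)\,dt+b(X_t)\,dW_t$ on $[0,1]$ with $X_0=x_0$, using $N$ steps of size $\delta=1/N$. Arithmetic is binary with unit roundoff $\varrho$, so the representable numbers in $[2^e,2^{e+1}]$ are the multiples of $2^{e+1}\varrho$. We ignore underflow and overflow. The operator $R$ rounds to nearest, with any fixed rule for ties.

All limits are taken along an arbitrary sequence of pairs $(N,\varrho)$ for which
$$N\to\infty\qquad\text{and}\qquad \varrho N^{1/2}\to0. \tag{1}$$
Some such restriction is needed, since the computed path never moves if $\varrho N^{1/2}\to\infty$.

### 2.1 Discrete approximate random variables

**Assumption 2.1.** The variables $\widetilde Z_n$ are independent copies of a symmetric random variable $\widetilde Z$ with finitely many values and positive variance. Its law, which we call the *table*, does not depend on $N$ or $\varrho$.

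We write $p_0=\mathbb P(\widetilde Z=0)$. The table is *commensurable* if there is an $\ell>0$ such that the values of $\widetilde Z/\ell$ are integers with greatest common divisor one. Otherwise it is *incommensurable*. Every table stored in a fixed finite precision format is commensurable. By *coin flips* we mean $\widetilde Z=\pm1$.

The computed path is
$$\overline X_{n+1}=R(\overline X_n+\overline\Delta_n),$$
where $\overline X_0$ is representable and tends to $x_0$. The computed update $\overline\Delta_n$ is a function, the same at every step, of $\overline X_n$ and the $n$-th random input. The inputs are i.i.d., and the $n$-th determines $\widetilde Z_n$.

**Assumption 2.2.** The coefficients $a\in C^1(\mathbb R)$ and $b\in C^2(\mathbb R)$ are Lipschitz. There is a compact interval $J$, with $0\notin J$ and $x_0$ in its interior, on which $b>0$ and $b'\neq0$. For a constant $C_0$, whenever $\overline X_n\in J$,
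$$\big|\overline\Delta_n-a(\overline X_n)\delta-b(\overline X_n)\sqrt\delta\,\widetilde Z_n\big|\le C_0\,\varrho\sqrt\delta. \tag{2}$$

Condition (2) holds for the evaluation order $(a\otimes\delta)\oplus((b\otimes\sqrt\delta)\otimes\widetilde Z_n)$ of [8] when the operands are correct to working precision. It also allows fused operations, updates computed in a higher precision, and table entries rounded to working precision.

Let $\nu$ be the first $n$ with $\overline X_n\notin J$. Given a Lipschitz function $\alpha$ on $J$, extend it to a Lipschitz function on $\mathbb R$ and consider the exact arithmetic scheme
$$\widetilde X^\alpha_{n+1}=\widetilde X^\alpha_n+\alpha(\widetilde X^\alpha_n)\delta+b(\widetilde X^\alpha_n)\sqrt\delta\,\widetilde Z_n,\qquad \widetilde X^\alpha_0=\overline X_0 .$$
We say that the computed path *follows the drift* $\alpha$ if
$$\mathbb E\Big(\max_{n\le N\wedge\nu}\big|\overline X_n-\widetilde X^\alpha_n\big|^2\Big)\to0 .$$
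Following $a$ means that the rounding error vanishes. For a table of unit variance, $\widetilde X^\alpha$ converges in law to the solution of $dX=\alpha(X)\,dt+b(X)\,dW$.

### 2.2 The effective drift

We associate a function $G$ with each commensurable table. Put $Z=\widetilde Z/\ell$, $p_z=\mathbb P(Z=z)$, and $v=\mathbb E(Z^2)$. For $\tau\in(0,1)$ let
$$\mathcal Z_\tau=\{z>0:\ p_z>0,\ z\tau\in\mathbb Z+\tfrac12\},$$
and let $\mathcal S$ be the finite set of $\tau$ for which $\mathcal Z_\tau$ is not empty. Each positive value $z$ belongs to exactly $z$ of these sets.

For $\tau\in\mathcal S$, let $\epsilon^+_\tau(z)$ and $\epsilon^-_\tau(z)$ be the right and left limits at $t=\tau$ of $\operatorname{round}(zt)-zt$. Both are odd in $z$. For a value $z>0$, the difference $\epsilon^+_\tau(z)-\epsilon^-_\tau(z)$ is one if $z\in\mathcal Z_\tau$ and zero otherwise. Define
$$c_\tau=\sum_{z\in\mathcal Z_\tau}zp_z,\qquad s^\pm_\tau=\Big(v\,\mathbb E\big(\epsilon^\pm_\tau(Z)^2\big)-\big(\mathbb E(Z\epsilon^\pm_\tau(Z))\big)^2\Big)^{1/2},\qquad s_\tau=\frac{s^+_\tau+s^-_\tau}{2},$$
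and, for $\theta\in\mathbb R$, the periodic step function
$$q_{\tau,\theta}(y)=\sum_{z\in\mathcal Z_\tau}p_z\big(\lfloor y+\theta/z\rfloor-\lfloor y-\theta/z\rfloor-z\big). \tag{3}$$

Call the table *degenerate* if $|Z|\le1$. For every other table $s_\tau>0$. Indeed, $s_\tau=0$ would make both $\epsilon_\tau^\pm$, and hence their difference, proportional to $z$, which leaves room for only one positive value. For a non degenerate table we set
$$\gamma_\tau(\theta)=c_\tau+s_\tau\tan\left(\int_0^1\arctan\frac{q_{\tau,\theta}(y)}{s_\tau}\,dy\right),\qquad G=\sum_{\tau\in\mathcal S}\gamma_\tau . \tag{4}$$

A degenerate table has $\mathcal S=\{\frac12\}$ and $s_{1/2}=0$. We then replace the second term of $\gamma_\tau$ by the harmonic mean of $q_{\tau,\theta}$, taken to be zero if $q_{\tau,\theta}$ vanishes on an interval. If $k$ and $f$ are the integer and fractional parts of $|2\theta-1|$, this gives
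$$G(\theta)=\gamma_{1/2}(\theta)=p_1\left(1+\operatorname{sgn}(2\theta-1)\,\frac{k(k+1)}{k+1-f}\right). \tag{5}$$

**Lemma 2.1.** *Each $\gamma_\tau$ is locally Lipschitz, except for jumps at $\theta=0$ and $\theta=1$ when the table is degenerate. The equation $G(\theta)=\theta$ has finitely many solutions in each bounded interval, and for coin flips it holds exactly when $2\theta\in\mathbb Z$. Moreover $|G(\theta)-(1-p_0)\theta|\le\frac12\mathbb E|Z|$.*

*Proof.* For degenerate tables the first two claims follow from (5). Otherwise, note that the jumps of $q_{\tau,\theta}$ move around the circle at distinct constant speeds as $\theta$ varies, and so collide only for a discrete set of $\theta$. The integral in (4) is therefore continuous and piecewise affine in $\theta$. It is strictly increasing, since $q_{\tau,\theta}$ is non decreasing in $\theta$ and its mean is strictly increasing. As $\tan'''>0$, we have $G'''>0$ between collisions. Hence $G(\theta)-\theta$ has at most three zeros between consecutive collisions.

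For the last claim, both $\gamma_\tau-c_\tau$ and $\int_0^1q_{\tau,\theta}$ lie between the extreme values of $q_{\tau,\theta}$, which differ by at most $\sum_{z\in\mathcal Z_\tau}p_z$. Sum over $\tau$ and use $\sum_\tau(c_\tau+\int_0^1q_{\tau,\theta})=(1-p_0)\theta$. ∎

### 2.3 The three quarters threshold

**Theorem 2.2.** *Let (1) and assumptions 2.1 and 2.2 hold. If $p_0>0$, suppose also that $\varrho N\to\infty$.*

*(i) If the table is incommensurable, the computed path follows the drift $(1-p_0)a$.*

*(ii) If the table is commensurable, $(b^2)''\neq0$ on $J$, and $\varrho N^{3/4}\to0$, the computed path follows the drift $(1-p_0)a$.*

*(iii) Let the table be commensurable, and put $\theta=a/(\ell^2bb')$. If the table is degenerate, suppose that $\theta$ takes neither of the values $0$ and $1$ on $J$. If $\varrho N^{3/4}\to\infty$, the computed path follows the drift*
$$a_*=\ell^2\,b\,b'\,G(\theta).$$

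For a table with no zero entry, (i) and (ii) say that the rounding error vanishes. In (iii), lemma 2.1 shows that $a_*\neq a$ except where $\theta$ lies in a discrete set. It also gives $|a_*-(1-p_0)a|\le\frac12\ell\,\mathbb E|\widetilde Z|\,|bb'|$, so the discrepancy is small for finely resolved tables.

For coin flips we can also decide the borderline case, for the following range of coefficients.

**Theorem 2.3.** *Let (1) and assumption 2.2 hold, and let the increments be coin flips. Put $\theta=a/(bb')$, and suppose that $(b^2)''\neq0$, $\theta\notin[0,1]$, and $2\theta\notin\mathbb Z$ throughout $J$. Then the computed path follows the drift $a$ if and only if $\varrho N^{3/4}\to0$.*

Both theorems are proved in section 3. For geometric Brownian motion the stopping time can be removed. The parameters in the second part of the next statement are those of the experiments in [8].

**Corollary 2.4.** *Let $a(x)=\mu x$ and $b(x)=\sigma x$ with $\sigma,x_0>0$. Let (1) and assumption 2.1 hold, and let (2) hold on every compact interval $J\subset(0,\infty)$. Then the computed path follows a linear drift $\alpha(x)=\mu'x$ on every such $J$ with $x_0$ in its interior if and only if $\max_{n\le N}|\overline X_n-\widetilde X_n^\alpha|\to0$ in probability.*

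*For coin flips with $\mu=0.05$ and $\sigma=0.2$, this holds with $\mu'=\mu$ if and only if $\varrho N^{3/4}\to0$, and it holds with $\mu'=7/150$ if $\varrho N^{3/4}\to\infty$. For coin flips with any $\mu\in(0,\sigma^2)$, it holds with $\mu'=\sigma^2/2$ if $\varrho N^{3/4}\to\infty$.*

*Proof.* The scheme $\widetilde X^\alpha$ converges in law to a geometric Brownian motion. For large $K$ and $N$ it therefore stays in $[2/K,K/2]$ with probability close to one. If it does, and $\overline X$ leaves $J=[1/K,K]$, the two paths differ by at least $1/K$ at time $\nu$. This proves the forward implication. The converse holds because $\overline X_{n\wedge\nu}$ is bounded and $\max_n|\widetilde X^\alpha_n|$ has bounded fourth moments.

For coin flips $\theta=\mu/\sigma^2$. Formula (5) gives $G(5/4)=7/6$, and $G=\frac12$ on $(0,1)$. Now apply theorems 2.2 and 2.3. ∎

The condition $(b^2)''\neq0$ cannot be removed from theorem 2.2(ii). Take coin flips, $J=[\frac54,\frac74]$, $b(x)=\sqrt x$ near $J$, a constant $a\in(0,\frac12)$, and $N=1/(4\varrho)$. The spacing of the representable numbers is $u=2\varrho$. At $x=uk(k+1)/2$ the update equals $u\,(\pm(k+\frac12)+2a+o(1))$, so the step is $(k+1)u$ or $-ku$. A path started at such a point therefore walks on $u$ times the triangular numbers, and for large $N$ it is the same path for $a=\frac18$ as for $a=\frac38$. By lemma 3.1 below it cannot follow both drifts, although $\varrho N^{3/4}\to0$.

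### 2.4 Kahan compensated summation

Giles and Sheridan-Methven [8] propose accumulating the updates by Kahan's method [11]. Starting from $e_0=0$, this sets
$$y_n=\overline\Delta_n\ominus e_n,\qquad \overline X_{n+1}=\overline X_n\oplus y_n,\qquad e_{n+1}=(\overline X_{n+1}\ominus\overline X_n)\ominus y_n .$$
The classical analysis of the method shows that it removes all of the effects above.

**Lemma 2.5.** *Under (1) and assumptions 2.1 and 2.2, the compensated scheme with representable updates satisfies $\mathbb E(\max_{n\le N\wedge\nu}|\overline X_n-\widetilde X^a_n|^2)=O(N\varrho^2)$.*

*Proof.* Dekker [6] showed that in binary round to nearest arithmetic $e_{n+1}=\overline X_{n+1}-\overline X_n-y_n$ exactly, provided $|y_n|\le|\overline X_n|$. By induction this applies for $n<\nu$ when $N$ is large, and $e_n=O(\varrho)$. Thus each step changes $\overline X_n-e_n$ by $y_n+e_n=\overline\Delta_n+O(\varrho\sqrt\delta)$. By (2), $\overline X$ satisfies the summed form of the exact scheme with a defect $O(N\varrho\sqrt\delta)=O(\varrho N^{1/2})$. The inequalities of Doob and Grönwall finish the proof. ∎

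## 3 The nett rounding error

Changing the signs of $x$ and $\widetilde Z$ leaves $\theta$ unchanged, so we may assume $b'>0$ on $J$. For a commensurable table we replace $(b,\widetilde Z)$ by $(\ell b,Z)$, so that $\ell=1$. For an incommensurable table we put $Z=\widetilde Z$. In both cases $p_z=\mathbb P(Z=z)$, $v=\mathbb E(Z^2)$, and $\theta=a/(bb')$. We write
$$h=\sqrt\delta,\qquad \kappa=\varrho/h=\varrho N^{1/2},\qquad \Gamma=\kappa^2/h=(\varrho N^{3/4})^2 .$$
The letters $c$ and $C$ denote positive constants independent of $N$ and $\varrho$. Estimates are asserted for large $N$.

### 3.1 Reduction to the mean step

For representable $x\in J$, let $\Delta$ be the step $\overline X_{n+1}-\overline X_n$ given $\overline X_n=x$, and let $M(x)=\mathbb E(\Delta)$. Then
$$\Delta=a(x)h^2+b(x)hZ+O(\varrho). \tag{6}$$
Given a representable starting point in $J$ and a horizon $k\le N$, write
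$$\langle f\rangle=\mathbb E\sum_{n<k\wedge\nu}f(\overline X_n).$$
The starting point and horizon may depend arbitrarily on $N$, and our constants do not depend on them.

**Lemma 3.1.** *Let $\alpha$ be Lipschitz. Suppose that for all starting points and horizons $\langle|M|\rangle\le C$ and*
$$\langle M\rangle-h^2\langle\alpha\rangle\to0 . \tag{7}$$
*Then the computed path follows $\alpha$. Conversely, if it follows $\alpha$, then for the starting point $\overline X_0$ and horizon $N$ we have (7) and $\liminf h^2\langle1\rangle>0$.*

*Proof.* Put $\psi=M-h^2\alpha$ and $S_n=\sum_{j<n\wedge\nu}\psi(\overline X_j)$. Let $\varepsilon_N\to0$ be the supremum of $|\langle\psi\rangle|$ over starting points and horizons. By the Markov property, $|\mathbb E(S_N-S_n\mid\mathcal F_n)|\le\varepsilon_N$, where $\mathcal F_n$ is generated by the first $n$ inputs. Since
$$S_N^2\le2\sum_{j<N\wedge\nu}\psi(\overline X_j)(S_N-S_j),$$
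we get $\mathbb E(S_N^2)\le C\varepsilon_N$. Doob's inequality, applied to $\mathbb E(S_N\mid\mathcal F_n)$, then gives $\mathbb E(\max_nS_n^2)\to0$.

By (6), the terms $\Delta-M-bhZ$ are martingale increments of size $O(\varrho)$, so their maximal partial sum has mean square $O(\kappa^2)$. Up to time $\nu$, the path $\overline X$ therefore satisfies the summed form of the recursion for $\widetilde X^\alpha$ with a defect whose maximum vanishes in mean square. The inequalities of Doob and Grönwall give the first claim.

For the converse, optional stopping gives
$$\langle M\rangle=\mathbb E(\overline X_{N\wedge\nu})-\overline X_0=\mathbb E(\widetilde X^\alpha_{N\wedge\nu})-\overline X_0+o(1)=h^2\langle\alpha\rangle+o(1).$$
For small $\varepsilon>0$, the path $\widetilde X^\alpha$ is unlikely to approach the ends of $J$ within $\varepsilon N$ steps. Hence $\mathbb P(\nu>\varepsilon N)\ge\frac12$ for large $N$, and $h^2\langle1\rangle\ge\varepsilon/2$. ∎

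If $\varrho N\to0$, then (6) gives the hypotheses of lemma 3.1 with $\alpha=a$. Arguing along subsequences, we may therefore assume from now on that $\varrho N\ge c$. Then $h\le C\kappa$, $\Delta=b(x)hZ+O(\varrho)$, and $M=O(\varrho)$.

### 3.2 Switching points

Let $\mathcal P$ consist of the ends of $J$ and the numbers $\pm2^e$ in $J$. This finite set cuts $J$ into open intervals, which we call *pieces*. On each piece the representable numbers have a constant spacing $u$, which is a fixed multiple of $\varrho$. Put
$$B(x)=hb(x)/u,\qquad A(x)=h^2a(x)/u,$$
so that $B\asymp B'\asymp1/\kappa$ and $A=O(h/\kappa)$. If the representable point $x\in J$ is further than $Ch$ from $\mathcal P$, then (2) shows that
$$\Delta/u\ \text{ is an integer nearest to }\ ZB(x)+A(x)+O(h). \tag{8}$$

For each value $z>0$ of the table, the *switching points* are the elements of
$$T_z=\{t\in J\setminus\mathcal P:\ zB(t)\in\mathbb Z+\tfrac12\}.$$
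Consecutive points of $T_z$ in a piece are a distance $(1+O(\kappa))\,u/(zhb'(t))\asymp\kappa$ apart. Around any $t\in J$ we use the coordinate
$$y_t(x)=\frac{x-t}{hb(t)} .$$
Let $H$ be the indicator function of $[0,\infty)$.

**Lemma 3.2.** *For representable $x\in J$ further than $Ch$ from $\mathcal P$,*
$$M(x)=u\sum_{z>0}p_z\sum_{t\in T_z}\Pi_{z,t}(y_t(x)),$$
*where, with $\theta=\theta(t)$,*
$$H\big(y+\tfrac\theta z-C\kappa\big)-H\big(y-\tfrac\theta z+C\kappa\big)\le\Pi_{z,t}(y)\le H\big(y+\tfrac\theta z+C\kappa\big)-H\big(y-\tfrac\theta z-C\kappa\big). \tag{9}$$

*Proof.* If $p_0>0$ then $A\to0$, so $Z=0$ gives $\Delta=0$. By (8), the values $z$ and $-z$ together contribute $up_z$ times an average of differences $k_+-k_-$. Here $k_\pm$ is an integer nearest to a number $r_\pm=zB(x)\pm A(x)+O(h)$. We have
$$k_+-k_-=\sum_{j\in\mathbb Z+1/2}\big(\mathbf 1_{\{k_+>j\}}-\mathbf 1_{\{k_->j\}}\big),$$
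and $\mathbf 1_{\{k_\pm>j\}}=H(r_\pm-j)$ unless $r_\pm=j$. Only those $j$ with $|zB(x)-j|\le Ch/\kappa$ contribute. These have the form $j=zB(t)$ with $t\in T_z$ and $|x-t|\le Ch$. For such $t$, Taylor expansion gives
$$r_\pm-j=\frac{zh^2b(t)b'(t)}{u}\Big(y_t(x)\pm\frac{\theta(t)}z+O(\kappa)\Big),$$
which proves (9). ∎

We extend each $\Pi_{z,t}$ to all real $y$ so that (9) holds. By the lemma, the support of $M$ in any interval $I$ is covered by $C(1+|I|/\kappa)$ intervals of length $h$.

### 3.3 Occupation measures

For $t\in J$, define a measure $m_t$ on $\mathbb R$, and a function $\Lambda$, by
$$m_t(f)=\frac h{b(t)}\langle f\circ y_t\rangle,\qquad \Lambda(y)=\mathbb E\big((y+Z)_+\big)-y_+=\mathbb E\big((Z-|y|)_+\big).$$
The function $\Lambda$ is Lipschitz and compactly supported, with $\Lambda(0)>0$ and $\int\Lambda=v/2$.

**Lemma 3.3.** *For every interval $I$,*
$$h^2\langle\mathbf 1_I\rangle\le C(|I|+h),\qquad\langle|M|\mathbf 1_I\rangle\le C(|I|+\kappa). \tag{10}$$
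*There is a function $L:J\to[0,C]$, depending on $N$, such that $|L(t)-L(t')|\le C(|t-t'|+\kappa)$ and*
$$m_t(\Lambda)=\tfrac v2L(t)+O(\kappa),\qquad h^2\langle\varphi\rangle=\int_J\varphi L\,dt+o(1)\quad\text{for each }\varphi\in C(J). \tag{11}$$

*Proof.* Let $K_t(x)=\mathbb E((x+\Delta-t)_+)-(x-t)_+-M(x)\mathbf 1_{\{x>t\}}$, which is non negative by convexity. It vanishes unless $|x-t|\le Ch$, and there
$$K_t(x)=hb(t)\big(\Lambda(y_t(x))+O(\kappa)\big). \tag{12}$$
Summing along the path gives the Tanaka formula
$$\langle K_t\rangle=\mathbb E\big((\overline X_{k\wedge\nu}-t)_+\big)-(\overline X_0-t)_+-\langle M\mathbf 1_{(t,\infty)}\rangle . \tag{13}$$

Put $V(t)=1+\langle|M|\mathbf 1_{(t,\infty)}\rangle$. This is finite, non increasing, and equal to one for $t\ge\max J$. By (12) and (13), $\langle\mathbf 1_{[t,t+ch]}\rangle\le CV(t)/h$ for $t\in J$. Covering the support of $M$ in $(t,t+r]$ by intervals $[t',t'+ch]$ with $t'\ge t$, we obtain
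$$V(t)-V(t+r)\le C\varrho\Big(1+\frac r\kappa\Big)\frac{V(t)}h=C(\kappa+r)V(t).$$
For a small fixed $r$ this gives $V(t)\le2V(t+r)$, so $V\le C$ on $J$. Both bounds in (10) follow by covering.

Set $L(t)=2\langle K_t\rangle/(vb(t)^2)$. Its bound and its modulus of continuity follow from (10) and (13). The first part of (11) follows from (10) and (12). For the second part, use
$$\int_{\mathbb R}K_t(x)\,dt=\tfrac12\mathbb E(\Delta^2)=\tfrac12vh^2b(x)^2(1+O(\kappa))$$
and $h^2\langle1\rangle\le1$. By (10), the points $x$ within $Ch$ of the ends of $J$ contribute only $O(h)$. ∎

In particular $\langle|M|\rangle\le C$, so theorem 2.2 is reduced to proving (7). We record three further consequences. First, $m_t$ gives mass at most $C$ to every unit interval, and lemma 3.2 yields
$$\langle M\rangle=\sum_{z>0}p_z\sum_{t\in T_z}\frac{ub(t)}h\,m_t(\Pi_{z,t})+O(\kappa). \tag{14}$$
There are $O(1/\kappa)$ terms, and each has a weight of order $\kappa$.

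Second, for fixed $z>0$, $\tau\in\mathbb R$, and $\varphi\in C(J)$, a Riemann sum and (11) give
$$\sum_{t:\ zB(t)\in\tau+\mathbb Z}\frac{ub(t)}h\,\varphi(t)L(t)=zh^2\langle bb'\varphi\rangle+o(1). \tag{15}$$

Third, for $y=y_t(x)$ let $\mathcal Df(y)=\mathbb E f(y_t(x+\Delta))-f(y)$. Summing along the path gives
$$|m_t(\mathcal Df)|\le Ch\sup|f| . \tag{16}$$

Any sequence of points $t=t_N\in J$ has a subsequence along which $t$ converges, $L(t)\to L_\infty$, and $m_t\to m$ vaguely. We call this a *local limit*. To prove a limit statement uniformly in $t$, it suffices to verify it along every local limit.

**Lemma 3.4.** *In any local limit, $m$ is $L_\infty$ times Lebesgue measure if the table is incommensurable. If the table is commensurable, $m$ has period one and $m([0,1))=L_\infty$.*

*Proof.* For $f\in C^1_c(\mathbb R)$, the function $\mathcal Df$ has uniformly bounded support and equals $\mathbb Ef(y+Z)-f(y)+O(\kappa)$. By (16), $m(\mathbb Ef(\cdot+Z))=m(f)$. Hence $\phi(y)=m(f(\cdot+y))$ is a bounded continuous solution of $\mathbb E\phi(y+Z)=\phi(y)$. The Choquet-Deny theorem [4] states that every such solution is invariant under translation by the values of $Z$. So $m$ is invariant under the closed group they generate, which is $\mathbb R$ or $\mathbb Z$ respectively.

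The normalisation follows from $m(\Lambda)=vL_\infty/2$. In the commensurable case we also use
$$\sum_{j\in\mathbb Z}\Lambda(y+j)=v/2, \tag{17}$$
which holds because $\Lambda$ is piecewise affine with integer nodes. ∎

*Proof of theorem 2.2(i).* By (9) and lemma 3.4, $m_t(\Pi_{z,t})=2\theta(t)L(t)/z+o(1)$ uniformly in $t$. Then (14) and (15) give
$$\langle M\rangle=\sum_{z>0}2p_z\,h^2\langle bb'\theta\rangle+o(1)=(1-p_0)h^2\langle a\rangle+o(1).\qquad∎$$

### 3.4 Below the threshold

From now on $Z$ is integer valued, and a local limit need not be a multiple of Lebesgue measure. When $\Gamma\to0$ we show that its Fourier coefficients cancel between switching points. Fix a value $z>0$ and a non zero $\xi\in2\pi\mathbb Z$, and put
$$\Theta(t)=m_t\big(e^{i\xi y}\Lambda(y)\big),\qquad\omega(t)=\frac{u}{zh^2b(t)b'(t)} .$$
Note that $|\Theta|\le C$, that $\omega\asymp\kappa/h\ge c$, and that $\kappa\omega\asymp\Gamma$. In particular $\kappa\le C\Gamma$.

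**Lemma 3.5.** *If $\Gamma\to0$, and $t_-<t<t_+$ are consecutive points of $T_z$ in one piece, then*
$$e^{-i\xi\omega(t)}\Theta(t_-)-2\Theta(t)+e^{i\xi\omega(t)}\Theta(t_+)=O(\Gamma).$$

*Proof.* For $|x-t|\le C\kappa$, the coordinate $y=y_t(x)$ moves by $Z+d$, where $d=O(\kappa)$ and $\mathbb E(d)=M(x)/(hb(t))$. If $\Psi$ has a bounded Lipschitz constant and $\sup|\Psi|=O(1/\kappa)$, then
$$e^{i\xi d}\,\Psi(y+Z+d)=\Psi(y+Z)+i\xi d\,\Psi(y)+O(\kappa). \tag{18}$$
Take $\omega=\omega(t)$, $\Psi(y)=(\omega-|y|)_+$, and $f(y)=e^{i\xi y}\Psi(y)$. Since $e^{i\xi Z}=1$,
$$\mathcal Df(y)=e^{i\xi y}\big(\Lambda(y+\omega)-2\Lambda(y)+\Lambda(y-\omega)\big)+O\big(\kappa+\omega|M(x)|/h\big).$$
The error is absent unless $|y|\le C\omega$, that is, unless $|x-t|\le C\kappa$. By (10), its integral against $m_t$ is $O(\kappa\omega)=O(\Gamma)$. By (16), $m_t(\mathcal Df)=O(h\omega)=O(\Gamma)$.

Finally, for $|x-t_\pm|\le Ch$ we have $y_t(x)=\pm\omega+y_{t_\pm}(x)+O(\Gamma)$. Also $b(t_\pm)/b(t)=1+O(\kappa)$. Hence $m_t(e^{i\xi y}\Lambda(y\mp\omega))=e^{\pm i\xi\omega}\Theta(t_\pm)+O(\Gamma)$. ∎

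*Proof of theorem 2.2(ii).* All sums below run over the points of $T_z$ in one piece. We first show that
$$\kappa\sum_t\varphi(t)\Theta(t)\to0\qquad\text{for each }\varphi\in C(J). \tag{19}$$
Fix $\varepsilon>0$, and put $D=2-2\cos(\xi\omega)$ and $W=\varphi/(\varepsilon+D)$. Between consecutive points $\omega$ changes by $O(\Gamma)$, so $We^{\pm i\xi\omega}$ changes by $o(1)$. Multiply the relation of lemma 3.5 by $\kappa W(t)$, sum, and shift indices. This gives $\kappa\sum_tWD\Theta\to0$. Since $\varphi-WD=\varepsilon\varphi/(\varepsilon+D)$,
$$\Big|\kappa\sum_t\varphi\Theta\Big|\le C\int\frac{\varepsilon\,dt}{\varepsilon+D(t)}+o(1).$$
As $(bb')'\neq0$, the function $\omega$ is monotone on the piece, with $|\omega'|\asymp\kappa/h\ge c$. Changing variable to $\omega$ bounds the integral by $C\sqrt\varepsilon$. This proves (19).

Now let $F$ be continuous and compactly supported on $J\times\mathbb R$, and put $F^\circ(t,y)=\sum_{j\in\mathbb Z}F(t,y+j)$. By (17), $F$ and $2F^\circ\Lambda/v$ have the same integral in $y$ against any measure of period one. By lemma 3.4, their integrals against $m_t$ differ by $o(1)$ uniformly in $t$. Approximate $F^\circ$ uniformly by its Fejér means in $y$. Applying (11) to the constant term and (19) to the others, we find
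$$\kappa\sum_t\Big(m_t(F(t,\cdot))-L(t)\int F(t,y)\,dy\Big)\to0 .$$
The same holds with the weights $ub(t)/h$ in place of $\kappa$, since their ratio is a fixed continuous function on the piece.

By (9), for large $N$ we can enclose $\Pi_{z,t}(y)$ between two fixed functions $F(t,y)$ of this kind whose integrals in $y$ are arbitrarily close to $2\theta(t)/z$. We may thus replace $m_t(\Pi_{z,t})$ by $2\theta(t)L(t)/z$ in (14), and conclude as in part (i). ∎

### 3.5 Above the threshold

We begin with a description which is valid whenever $\Gamma\ge c$. In that case $h=o(\kappa)$ and $A\to0$. A switching point $t$ has *type* $\tau\in\mathcal S$ if $B(t)\in\tau+\mathbb Z$, and it then lies in $T_z$ exactly for $z\in\mathcal Z_\tau$. Distinct switching points in a piece are at least $c\kappa$ apart. We discard the $O(1)$ points within $\kappa$ of $\mathcal P$, which changes (14) by $O(\kappa)$.

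For $t$ of type $\tau$ put
$$\beta=B(t)\asymp1/\kappa,\qquad g_t=\sum_{z\in\mathcal Z_\tau}p_z\Pi_{z,t} .$$
Note that $hb(t)=u\beta$. By (8) and lemma 3.2, when $|x-t|=o(\kappa)$ the coordinate $y=y_t(x)$ moves by
$$Z+e/\beta,\qquad\text{where}\quad|e|\le\tfrac12,\quad\mathbb E(e)=g_t(y),\quad\text{and}\quad e=\epsilon_\tau^\pm(Z)\ \text{ if }\pm y>C. \tag{20}$$

Consider a local limit along points of one type $\tau$, with $\theta(t)\to\theta$. Along a further subsequence the measures $g_tm_t$, which have uniformly bounded support, converge to $g\,m$ for a bounded function $g$. By (9) we may take
$$g(y)=\sum_{z\in\mathcal Z_\tau}p_z\big(H(y+\theta/z)-H(y-\theta/z)\big)$$
except at the points $\pm\theta/z$. Put $q(y)=\sum_{j\in\mathbb Z}g(y+j)-c_\tau$, and regard $q$ and $m$ as defined on the circle $\mathbb T=\mathbb R/\mathbb Z$. Then $q$ is bounded, it equals $q_{\tau,\theta}$ outside a finite set, and
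$$\lim m_t(g_t)=c_\tau L_\infty+\int_{\mathbb T}q\,dm . \tag{21}$$

The measure $m$ might charge that finite set. For a degenerate table we therefore note that, everywhere on $\mathbb T$,
$$q\ge p_1\ \text{ if }\theta>1,\qquad q\le-p_1\ \text{ if }\theta<0. \tag{22}$$
Indeed, if $\theta>1$ then (9) lets us take $g\ge0$, and every coset of $\mathbb Z$ meets $(-\theta,\theta)$ at least twice. If $\theta<0$, we can take $g\le0$.

Let $\mathcal H$ be the conjugate function operator on $\mathbb T$, defined by $\mathcal He^{i\xi y}=-i\operatorname{sgn}(\xi)e^{i\xi y}$.

**Lemma 3.6.** *If $\Gamma\to\infty$, then for every smooth $w$ on $\mathbb T$ with mean one,*
$$\int_{\mathbb T}(qw-s_\tau\mathcal Hw)\,dm=\int_{\mathbb T}q\,dm .$$

*Proof.* Fix a non zero $\xi\in2\pi\mathbb Z$, write $\epsilon^\pm=\epsilon^\pm_\tau(Z)$, and put
$$\lambda^\pm=\frac{-i\xi\,\mathbb E(Z\epsilon^\pm)\mp|\xi|s_\tau^\pm}{v}.$$
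Then $\mathbb E\big((i\xi\epsilon^\pm+\lambda^\pm Z)^2\big)=0$ and $\lambda^+-\lambda^-=-\frac2v(i\xi c_\tau+|\xi|s_\tau)$.

Let $\zeta$ be smooth, supported in $[-1,1]$, and equal to one near zero. For a fixed $Q\ge1$ define
$$\Psi(\eta)=e^{\lambda^\pm\eta}\zeta(\eta/Q)\quad\text{for }\pm\eta\ge0,\qquad f(y)=e^{i\xi y}\Psi(y/\beta).$$
On the support of $\mathcal Df$ we have $|x-t|\le CQh\beta\le CQ\kappa/\Gamma=o(\kappa)$, so (20) applies. We split this support at $|y|=C_1$, where the constant $C_1$ exceeds both the constant in (20) and the largest step in $y$.

For $|y|\le C_1$ we use $\Psi(\eta)=1+\lambda^-\eta+(\lambda^+-\lambda^-)\eta_++O(\eta^2)$ to obtain
$$\beta\,\mathcal Df(y)=e^{i\xi y}\big(i\xi g_t(y)+(\lambda^+-\lambda^-)\Lambda(y)\big)+O(\beta^{-1}).$$

For $\pm y>C_1$ the step does not cross zero. As $Z$ and $\epsilon^\pm$ have zero mean, Taylor expansion gives
$$\beta\,\mathcal Df(y)=\beta^{-1}e^{i\xi y}(\mathcal L^\pm\Psi)(y/\beta)+O(\beta^{-2}),\qquad\mathcal L^\pm=\tfrac12\mathbb E\big((i\xi\epsilon^\pm+Z\partial_\eta)^2\big).$$
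By the choice of $\lambda^\pm$,
$$\mathcal L^\pm\Psi(\eta)=e^{\lambda^\pm\eta}\Big(\frac{v}{2Q^2}\zeta''(\eta/Q)\mp\frac{|\xi|s^\pm_\tau}{Q}\zeta'(\eta/Q)\Big),\qquad|e^{\lambda^\pm\eta}|=e^{-|\xi|s_\tau^\pm|\eta|/v}.$$
The integral of $|\mathcal L^\pm\Psi|$ over its half line is thus at most $C/Q$, including when $s^\pm_\tau=0$. Since $m_t$ is bounded on unit intervals, the region $|y|>C_1$ contributes at most $C/Q+o(1)$ to $\beta\,m_t(\mathcal Df)$.

By (16), $\beta\,m_t(\mathcal Df)=O(h/\kappa)\to0$. Let $N\to\infty$, then $Q\to\infty$, and pass to the circle using (17). This gives
$$\int_{\mathbb T}e^{i\xi y}\big(i\xi q(y)-|\xi|s_\tau\big)\,m(dy)=0 .$$
After division by $i\xi$, this says $\int(qw-s_\tau\mathcal Hw)\,dm=0$ for $w=e^{i\xi y}$. Expanding a smooth $w$ in its Fourier series completes the proof. ∎

*Proof of theorem 2.2(iii).* We claim that $\int_{\mathbb T}q\,dm=(\gamma_\tau(\theta)-c_\tau)L_\infty$ in every local limit.

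Suppose first that $s_\tau>0$. Take a smooth $q^+\ge q$, let $\phi=\arctan(q^+/s_\tau)$, and let $\bar\phi$ be the mean of $\phi$. Put
$$\Phi=\frac{\exp\big(i(\phi+i\mathcal H\phi)\big)}{\cos\bar\phi},\qquad w=\operatorname{Re}\Phi .$$
The smooth function $\Phi$ has no negative frequencies. Its mean is $1+i\tan\bar\phi$, and its argument is $\phi\in(-\frac\pi2,\frac\pi2)$. Hence $w$ is positive with mean one, and
$$\mathcal Hw+\tan\bar\phi=\operatorname{Im}\Phi=wq^+/s_\tau .$$
Lemma 3.6 now gives
$$\int q\,dm\le\int(q^+w-s_\tau\mathcal Hw)\,dm=L_\infty s_\tau\tan\bar\phi .$$
We can let $q^+$ converge boundedly and almost everywhere to $q_{\tau,\theta}$. The same argument with smooth $q^-\le q$ gives the reverse inequality. The claim follows from (4).

Suppose next that the table is degenerate, so $s_\tau=0$. Lemma 3.6 then says that $q\,m=j\,dy$, where $j=\int q\,dm$. If $0<\theta<1$, then $q$ vanishes on an interval, so $j=0$. Otherwise (22) lets us divide by $q$, and $L_\infty=j\int_0^1dy/q_{\tau,\theta}$. In both cases the claim follows from the definition of $\gamma_{1/2}$.

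By (21) and the continuity of $\gamma_\tau$ on $\theta(J)$, we have $m_t(g_t)=\gamma_\tau(\theta(t))L(t)+o(1)$ uniformly in $t$. Group (14) by type and use (15) with $z=1$. This gives $\langle M\rangle=h^2\langle bb'G(\theta)\rangle+o(1)$. The drift $a_*$ is Lipschitz on $J$ by lemma 2.1, so lemma 3.1 applies. ∎

### 3.6 At the threshold

When $\Gamma$ is of order one, neighbouring switching points interact. We do not identify the limit in this case, but an energy identity shows that the drift is wrong.

*Proof of theorem 2.3.* Sufficiency is theorem 2.2(ii). For necessity, pass to a subsequence along which $\Gamma$ has a limit in $(0,\infty]$. By the converse part of lemma 3.1, it is enough to prove
$$\big|\langle M\rangle-h^2\langle a\rangle\big|\ge c\,h^2\langle1\rangle-o(1). \tag{23}$$
If $\Gamma\to\infty$, this follows from the preceding proof, since $G(\theta)-\theta$ is continuous and non zero on $J$ by lemma 2.1. So let the limit be finite. Here $v=1$ and $p_1=c_{1/2}=\frac12$.

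Fix an integer $Q\ge3$, and take consecutive switching points $t_0<\dots<t_{Q+1}$ in one piece, with $\beta_j=B(t_j)$. Between $t_j$ and $t_{j+1}$, and further than $Ch$ from both, the step is exactly $\pm u(\beta_j+\frac12)$. Let $Y$ be a continuous piecewise affine coordinate on the piece, with slope $1/(u(B(t)\pm\frac12))$ to the right and left of each switching point $t$. Away from the switching points, $Y$ moves by exactly $Z$. Within $Ch$ of $t_j$, writing $y=y_{t_j}$, we have
$$Y=Y(t_j)+y-\frac{|y|}{2\beta_j}+O(\kappa^2).$$
There, by (20) and the identity $\mathbb E|y+Z|-|y|=2\Lambda(y)$, the coordinate $Y$ moves by $Z+d$, where
$$d=O(\kappa),\qquad\mathbb E(d)=\frac{g_{t_j}(y)-\Lambda(y)}{\beta_j}+O(\kappa^2).$$

Take local limits at all $Q+2$ points. Along a further subsequence the phases $Y(t_j)$ converge modulo one, and the ratios $(Y(t_{j+1})-Y(t_j))/\beta_j\asymp\Gamma$ converge to a common value $\chi\in[c,C]$. Let $m_j$ and $q_j$ be the limiting measures and functions on $\mathbb T$, translated by the limiting phases. By lemma 3.3 all the $m_j$ have the same mass $L_\infty$.

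For $1\le j\le Q$ and $\xi\in2\pi\mathbb Z$ we test with $e^{i\xi Y}\Psi(Y)$, where $\Psi$ is the hat function with nodes $Y(t_{j-1})$, $Y(t_j)$, and $Y(t_{j+1})$, and with height $Y(t_{j+1})-Y(t_j)$. The expected increment of this test function vanishes except within $Ch$ of the three switching points. By (18), it equals $e^{i\xi Y}\Lambda+o(1)$ near $t_{j\pm1}$, and
$$e^{i\xi Y}\big(-2\Lambda+i\xi\chi(g_{t_j}-\Lambda)\big)+o(1)$$
near $t_j$, where $\Lambda$ and $g_{t_j}$ are evaluated in the local coordinates. The height is $O(\kappa/h)$, so the bound in (16) tends to zero. Using (17), we obtain, in the sense of distributions on $\mathbb T$,
$$m_{j+1}-2m_j+m_{j-1}=2\chi\,(q_jm_j)' . \tag{24}$$

The left side has total variation at most $4L_\infty$. Hence $q_jm_j$ has a density bounded by $CL_\infty$, and by (22) so does $m_j$. Let $U_j$ be the zero mean primitive of $m_j-L_\infty$. Take primitives in (24), multiply by $m_j-L_\infty$, and integrate over $\mathbb T$ to get
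$$\int U_{j+1}U_j'-\int U_jU_{j-1}'=2\chi\int q_jm_j(m_j-L_\infty).$$
The left side telescopes in $j$, with boundary terms $O(L_\infty^2)$. Therefore
$$L_\infty\sum_{j=1}^Q\int q_j(L_\infty-m_j)=\sum_{j=1}^Q\int q_j(m_j-L_\infty)^2+O(L_\infty^2), \tag{25}$$
with a constant independent of $Q$.

By (3), the first Fourier coefficient of $q_j$ has modulus $|\sin2\pi\theta|/(2\pi)\ge c$. Taking the first Fourier coefficient of (24) gives, for $1<j<Q$,
$$L_\infty\le C\sum_{|i-j|\le1}\|m_i-L_\infty\|_{L^2(\mathbb T)} .$$
By (22), the sum on the right of (25) therefore has the sign of $\theta$ and has modulus at least $cQL_\infty^2$. Fix $Q$ large enough to absorb the error in (25). Since $\int q_j=\theta-\frac12$, equation (21) gives
$$\operatorname{sgn}(\theta)\sum_{j=1}^Q\big(\theta(t_j)L(t_j)-m_{t_j}(g_{t_j})\big)\ge c\sum_{j=1}^QL(t_j)-o(1).$$
This is also true when $L_\infty=0$. It holds along every local limit, and so uniformly over blocks of $Q$ consecutive points.

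Divide the switching points into such blocks, discarding $O(1)$ of them. The weights in (14) are constant on each block up to a factor $1+o(1)$, and $\theta$ has one sign on $J$. Summing over the blocks and using (14) and (15) proves (23). ∎

## 4 Multilevel Monte Carlo

The nested estimator of [8] corrects a low precision level difference by sampling the four way difference
$$\widehat X_l-\widehat X_{l-1}-\overline X_l+\overline X_{l-1}.$$
Here the subscripts denote terminal values on levels with $N=2^l$ and $N/2$ steps, and $\widehat X$ uses Gaussian increments in exact arithmetic. The model of [8, lemma 3.1] gives this difference a mean square $O(\delta)+O(N\varrho^2)$, which vanishes under (1).

With a finite table this prediction fails even below the three quarters threshold. The coarse path makes one update for each pair of fine increments, and so uses the table $(\widetilde Z_0+\widetilde Z_1)/\sqrt2$. By symmetry, this table takes the value zero with probability $r=\sum_z\mathbb P(\widetilde Z=z)^2>0$.

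**Corollary 4.1.** *Consider the geometric Brownian motion of corollary 2.4 with $\mu\neq0$, and a table with unit variance and no zero entry. Let the fine and coarse updates both satisfy (2) on compact subintervals of $(0,\infty)$. If $\varrho N\to\infty$ and $\varrho N^{3/4}\to0$, then the four way difference converges in law to $(e^{-r\mu}-1)X_1$, where $X_1$ is the exact terminal value. In particular, its variance does not tend to zero.*

*Proof.* By theorem 2.2(i) or (ii), the fine path follows the drift $\mu x$ and the coarse path follows the drift $(1-r)\mu x$. By corollary 2.4, we may replace them by the corresponding exact arithmetic schemes, with an error vanishing in probability. On either level, Taylor expansion and the law of large numbers show that the scheme with drift $\mu'x$ has terminal logarithm
$$\log x_0+\mu'-\tfrac12\sigma^2+\sigma\sqrt\delta\sum_{n<N}\widetilde Z_n+o(1)$$
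in probability. The central limit theorem and $\widehat X_l-\widehat X_{l-1}\to0$ give the stated limit. This limit is not constant, so the variance cannot vanish. ∎

For coin flips $r=\frac12$, so the coarse path loses half of its drift. By lemma 2.5, compensated summation on both levels restores the $O(N\varrho^2)$ bound on the mean square rounding error, up to the exit from $J$.

## 5 Conclusions

For the scalar equations and the tables without zero entries considered here, the precision needed by the Euler-Maruyama scheme depends on whether the entries are commensurable. An incommensurable table gives a vanishing rounding error whenever $\varrho N^{1/2}\to0$, as the statistical models predict. A commensurable table does so when $\varrho N^{3/4}\to0$ and $(b^2)''\neq0$. When $\varrho N^{3/4}\to\infty$ it instead produces the drift $a_*$ of theorem 2.2. Compensated summation removes this effect, and so changes the exponent in the precision requirement from $\frac34$ to $\frac12$.

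All of these effects require $\varrho N$ to be at least of order one, so they concern short formats and long paths. As a guide to scale only, the ratio $u^2/(h^3b^2b')$ which governs section 3.6 equals one at $N\approx400$ for coin flips in half precision, with $b(x)=0.2x$ and $x=1$.

Several questions remain open. We have not found the rate at which the error vanishes below the threshold, nor the limiting drift at the threshold. We have also not treated asymmetric tables, tables which grow with $N$, time dependent coefficients, or systems of equations.
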